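# Fixed-Radius SAM in an Arbitrary Norm: Exact Convergence Thresholds via the Shape of the Perturbation Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware minimization (SAM) can be run with any norm constraint on its perturbation, and the nuclear norm gives the memory-efficient method νSAM. For a general norm and a fixed radius, Pethick et al. (2025) proved a best-iterate rate of $\widetilde{\mathcal O}(1/K^2)$, but only at condition number $\kappa=1$. We determine how far this guarantee extends. Let $r$ and $R$ be the inradius and circumradius of the perturbation ball. For $\kappa<(R+r)/(R-r)$, the last iterate converges linearly on every smooth strongly convex function under an explicit stepsize schedule. For νSAM, and for the spectral, $\ell_1$ and $\ell_\infty$ norms, this threshold is exact, and above it we find the exact worst-case floor on the gradient norm. Strictly convex balls behave differently: all of them give convergence for $\kappa\le3+2\sqrt2$, in every dimension, and this constant is optimal. Finally, every norm gives linear convergence at every condition number when the Hessian is Lipschitz and the radius is below an asymptotically sharp bound. For quadratics this bound is infinite.

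## 1 Introduction

Sharpness-aware minimization (Foret et al., 2021) evaluates each gradient at an adversarially perturbed point. The perturbation was originally constrained in the Euclidean norm, but other norms have practical advantages. With the nuclear norm it has rank one in each layer and is cheap to store (Pethick et al., 2025). The spectral norm pairs well with matrix-aware optimizers (Zhong et al., 2026).

Given the unit ball $\mathcal E$ of a norm and a fixed radius $\rho>0$, the update is

$$
\boxed{\;\varepsilon^k\in\operatorname*{Arg\,max}_{\varepsilon\in\mathcal E}\langle\nabla f(x^k),\varepsilon\rangle,\qquad x^{k+1}=x^k-\gamma_k\nabla f(x^k+\rho\varepsilon^k).\;}\tag{1}
$$

To our knowledge, the only guarantee of exact convergence for (1) with a general norm is Theorem 4.3 of Pethick et al. (2025). It assumes that $f$ is $\mu$-strongly convex and $L$-smooth with $L=\mu$, so that $f$ is an isotropic quadratic. For a tuned constant stepsize it gives

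$$
\min_{k\le K}f(x^k)-f^\star=\widetilde{\mathcal O}\Big(e^{-K/2}\big(f(x^0)-f^\star\big)+\frac{C\rho^2}{K^2}\Big),\qquad C=\frac{LR^4}{r^2},\tag{2}
$$

where $r$ and $R$ are the Euclidean inradius and circumradius of $\mathcal E$. Euclidean SAM needs no restriction on $\kappa=L/\mu$ (Si & Yun, 2023). The gap between these results leads to the question:

*On which strongly convex objectives does SAM converge at a fixed radius when the norm is not Euclidean?*

Our contributions are the following.

- For every norm we replace $\kappa=1$ by $\kappa<\kappa_\star:=(R+r)/(R-r)$. The $\widetilde{\mathcal O}(1/K^2)$ rate holds for the last iterate, and a decreasing stepsize improves it to a linear rate (Theorem 4.2).
- For the norms in Table 1, the threshold $\kappa_\star$ is exact. Above it, the worst-case limiting gradient norm is exactly $\frac\rho2[(L-\mu)R-(L+\mu)r]$. At the threshold the method converges, but not linearly (Theorem 4.4).
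- Every strictly convex ball gives convergence for $\kappa\le3+2\sqrt2$, however large $R/r$ is. No larger constant works for all such balls (Theorem 4.6).
- Every norm and every radius give linear convergence on all strongly convex quadratics. With an $M$-Lipschitz Hessian the same holds for $\rho<2\mu r/(MR^2)$, and the constant $2$ is optimal (Theorem 4.8).

**Table 1:** Exact thresholds. The model has $J$ matrix layers, $n_i$ is the smaller dimension of layer $i$, $n=\max_in_i$ and $N=\sum_in_i$.

| Perturbation norm | $r$ | $R$ | Largest $\kappa$ with guaranteed convergence |
|---|---|---|---|
| Maximum of nuclear norms (νSAM) | $1/\sqrt n$ | $\sqrt J$ | $(\sqrt{Jn}+1)/(\sqrt{Jn}-1)$ |
| $\ell_2$-sum of nuclear norms (νSAM-Norm) | $1/\sqrt n$ | $1$ | $(\sqrt n+1)/(\sqrt n-1)$ |
| Maximum of spectral norms | $1$ | $\sqrt N$ | $(\sqrt N+1)/(\sqrt N-1)$ |
| $\ell_1$ on $\mathbb R^d$ | $1/\sqrt d$ | $1$ | $(\sqrt d+1)/(\sqrt d-1)$ |
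| $\ell_\infty$ on $\mathbb R^d$ | $1$ | $\sqrt d$ | $(\sqrt d+1)/(\sqrt d-1)$ |

**Limitations** Like (2), our results assume exact gradients and an exact maximizer in (1). We prove that $\kappa_\star$ is exact when all extreme points of $\mathcal E$ have the same Euclidean length. For other balls it is a sufficient bound. At $\kappa=\kappa_\star$ we locate the rate only between $\Omega(1/K^2)$ and $\widetilde{\mathcal O}(1/K)$, and we do not claim that the exponents in our linear rates are optimal.

## 2 Related work

**Convergence of Euclidean SAM** Si & Yun (2023) prove a best-iterate rate of $\widetilde{\mathcal O}(1/K^2)$ on smooth strongly convex functions, with a matching lower bound for constant stepsizes. Dai et al. (2023) prove a descent inequality in the same setting, and Bartlett et al. (2023) describe the oscillations on quadratics. Khanh et al. (2024) obtain convergence of the iterates under diminishing stepsizes. Adly & Le (2026) exhibit a sharp gradient floor at a constant stepsize. The floors found here persist as the stepsize vanishes.

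**Other perturbation norms** The closest work is Pethick et al. (2025). Our proof of Theorem 4.2 starts from the same expansion of the smoothness inequality as theirs. Zhong et al. (2026) study layerwise spectral perturbations empirically. Nonconvex analyses of SAM combined with orthogonalized updates contain an error term of order $L\rho$ (Geetika et al., 2026; Zhai et al., 2026).

**Geometric stepsizes** Geometrically decreasing stepsizes give linear rates for subgradient methods on sharp functions. This idea is due to Shor and to Goffin (1977); see also Davis et al. (2018). Lemma 3.2 adapts their induction.

**Operator angles** A positive definite matrix with condition number $\kappa$ turns a vector by at most $\arcsin\frac{\kappa-1}{\kappa+1}$ (see Gustafson, 1968). A nonlinear form of this classical fact underlies $\kappa_\star$. The number $3+2\sqrt2$ is the classical threshold on the condition numbers of $A,H\succ0$ that ensures $AH+HA\succ0$ (Strang, 1962). Our counterexample for ellipses is built on a pair of matrices beyond that threshold.

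## 3 Algorithmic setup

Let $\mathcal X$ be a finite-dimensional Euclidean space with norm $|\cdot|$, which is the Frobenius norm for matrices. Write $h(g)=\max_{\varepsilon\in\mathcal E}\langle g,\varepsilon\rangle$ for the dual of the perturbation norm.

### 3.1 The shape of the ball

Define

$$
r=\min_{|u|=1}h(u),\qquad R=\max_{\varepsilon\in\mathcal E}|\varepsilon|.
$$

Then $r|g|\le h(g)\le R|g|$, and $\mathcal E$ contains the Euclidean ball of radius $r$. In the notation of Pethick et al. (2025), $r=1/\xi$ and $R=\xi_*$.

We call $\mathcal E$ *spherical* if all its extreme points have length $R$. It is *strictly convex* if its boundary contains no segment.

**Lemma 3.1.** *The balls in Table 1 are spherical, with the listed values of $r$ and $R$.*

Our upper bounds hold for every choice of maximizer in (1). Our lower bounds hold for every *extreme oracle*, meaning any rule that selects a maximizer which is an extreme point of $\mathcal E$. A unique maximizer is always extreme, and so is the layerwise rank-one perturbation of νSAM.

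### 3.2 Stepsizes

Stepsizes $\gamma_k\ge0$ are *diminishing* if $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$. For linear rates we use a schedule that is fixed in advance by four positive parameters $(\alpha,\bar\gamma,\lambda,\theta_0)$:

$$
\gamma_k=\min\{\bar\gamma,\theta_k\},\qquad\theta_{k+1}=\theta_k\sqrt{1-\alpha\gamma_k-\lambda}.\tag{3}
$$

Below, $\log_+=\max\{\log,0\}$.

**Lemma 3.2.** *Let $\alpha,\bar\gamma,\sigma,G>0$ satisfy $\alpha\bar\gamma\le\frac12$ and $\lambda:=\sigma^2/G^2\le\alpha\bar\gamma/2$. Suppose that $a_k\ge0$ and that, whenever $0\le\gamma_k\le\bar\gamma$,*

$$
a_{k+1}^2\le\big(1-\tfrac32\alpha\gamma_k\big)a_k^2-2\sigma\gamma_ka_k+G^2\gamma_k^2.\tag{4}
$$

*(i) For a constant stepsize $\gamma\le\bar\gamma$, we have $a_K^2\le\max\{(1-\alpha\gamma)^Ka_0^2,\ \gamma^2G^2/(4\lambda)\}$.*

*(ii) Let $A_0\ge a_0$ be positive, and use (3) with $\theta_0=\sqrt\lambda A_0/G$. Then $a_K^2\le e^{-\lambda K}A_0^2$. Moreover, for $k_0=\lceil\frac2{\alpha\bar\gamma}\log_+\frac{\theta_0}{\bar\gamma}\rceil$ and all $j\ge0$,*

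$$
a_{k_0+j}^2\le\frac{4G^2}{\lambda\alpha^2(j+1)^2}\,(1+\lambda/2)^{-j}.
$$

## 4 Convergence analysis

**Assumption 4.1.** *The function $f:\mathcal X\to\mathbb R$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, both with respect to $|\cdot|$, where $0<\mu\le L$.*

We denote this class by $\mathcal F(\mu,L)$, the minimizer by $x^\star$, and the gap by $\Delta_k=f(x^k)-f^\star$. Set

$$
\kappa_\star=\frac{R+r}{R-r}\in(1,\infty],\qquad\delta=\frac\rho2\big[(L-\mu)R-(L+\mu)r\big],\qquad\delta_+=\max\{\delta,0\}.
$$

The sign of $\delta$ is the sign of $\kappa-\kappa_\star$.

### 4.1 Arbitrary norms

**Theorem 4.2.** *Suppose Assumption 4.1 holds. For any norm and any $\rho>0$, the iterates of (1) satisfy the following.*

*(i) Let $\kappa<\kappa_\star$ and put $\lambda=\delta^2/(4\kappa L^2\rho^2R^2)$, which does not depend on $\rho$. For a constant stepsize $\gamma\le1/(2L)$,*

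$$
\Delta_K\le\max\Big\{(1-\mu\gamma)^K\Delta_0,\ \frac{\gamma^2L^3\rho^2R^2}{8\lambda}\Big\}.
$$

*(ii) Let $\kappa<\kappa_\star$ and let $D\ge\Delta_0$ be positive. Use (3) with $\alpha=\mu$, $\bar\gamma=1/(2L)$, the same $\lambda$, and $\theta_0^2=2\lambda D/(L^3\rho^2R^2)$. Then for all $K,j\ge0$,*

$$
\Delta_K\le e^{-\lambda K}D,\qquad\Delta_{k_0+j}\le\frac{2\kappa^2L\rho^2R^2}{\lambda(j+1)^2}\,(1+\lambda/2)^{-j},
$$

*where $k_0=\lceil2\kappa\log_+\frac{8\lambda D}{L\rho^2R^2}\rceil$.*

*(iii) Let $\kappa$ be arbitrary. For a constant stepsize $\gamma\le1/L$,*

$$
\Delta_K\le(1-\mu\gamma/2)^K\Delta_0+\frac{\delta_+^2}{2\mu}+\frac{\gamma L^3\rho^2R^2}{\mu}.
$$

*For diminishing stepsizes, $\liminf_k|\nabla f(x^k)|\le\delta_+$ and $\limsup_k\Delta_k\le\delta_+^2/(2\mu)$.*

**Remark 4.3.** Every norm has $\kappa_\star>1$, so the case $L=\mu$ is always included, with $\lambda=r^2/(4R^2)$. In that case the second term in (i) equals $\gamma^2L^2C\rho^2/2$. This is the term from which Pethick et al. derive (2), so their rate holds for the last iterate with their stepsize. After logarithmically many steps, part (ii) gives

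$$
\Delta_{k_0+j}\le\frac{8C\rho^2}{(j+1)^2}\Big(1+\frac{r^2}{8R^2}\Big)^{-j},
$$

which improves (2) by an exponentially decaying factor.

### 4.2 The threshold and the floor are exact

**Theorem 4.4.** *Let $\mathcal E$ be spherical with $r<R$, let $\rho>0$, and let $\kappa\ge\kappa_\star$. There is an $f\in\mathcal F(\mu,L)$ for which the following hold with every extreme oracle.*

*(i) For every $x^0$ and all diminishing stepsizes, $\liminf_k|\nabla f(x^k)|=\delta$.*

*(ii) For every $x^0$ in a fixed half-space and all stepsizes $\gamma_k\in[0,1/L]$, we have $\Delta_k\ge\delta^2/(2L)$ for all $k$.*

*(iii) If $\kappa=\kappa_\star$, then for every $x^0$ in a nonempty open set there is a $c>0$ such that $\Delta_k\ge c/(k+1)^2$ for all $k$ and all stepsizes $\gamma_k\in[0,1/L]$.*

The stepsizes in (ii) and (iii) may be chosen adaptively, with full knowledge of $f$. The function is explicit: it is a quadratic plus a multiple of the squared distance to a circular cone. Theorems 4.2(iii) and 4.4(i) together give an identity.

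**Corollary 4.5.** *For a spherical ball, an extreme oracle, any $x^0$ and any diminishing stepsizes,*

$$
\max_{f\in\mathcal F(\mu,L)}\ \liminf_{k\to\infty}|\nabla f(x^k)|=\frac\rho2\big[(L-\mu)R-(L+\mu)r\big]_+.
$$

*The iterates converge to $x^\star$ for every $f\in\mathcal F(\mu,L)$ if and only if $\kappa\le\kappa_\star$.*

For νSAM with $J=48$ and $n=768$, the threshold is $193/191$. The normalized variant νSAM-Norm of Pethick et al. has a threshold that does not depend on the depth. All thresholds in Table 1 tend to $1$ as the width or dimension grows. Hence $L=\mu$ is the only condition on $\kappa$ alone that guarantees convergence for all norms.

We next give two ways past this obstruction. One restricts the ball, and the other uses more regularity of $f$. We say that (1) *stalls* on $f$ if there is a $c>0$ such that $\liminf_k|x^k-x^\star|\ge c$ for every $x^0$, all diminishing stepsizes and every extreme oracle.

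### 4.3 Strictly convex norms

When $\mathcal E$ is strictly convex, the perturbation depends continuously on a nonzero gradient. We can then measure progress by

$$
V(x)=f(x)-f^\star+\rho\,h(\nabla f(x)),
$$

which is the linearized robust loss from which SAM is derived (Foret et al., 2021). The resulting threshold does not depend on the norm or the dimension.

**Theorem 4.6.** *Let $\rho>0$. In (i) and (ii), suppose Assumption 4.1 holds and $\mathcal E$ is strictly convex.*

*(i) If $\kappa\le3+2\sqrt2$, then $x^k\to x^\star$ for all diminishing stepsizes.*

*(ii) If $\kappa<3+2\sqrt2$, there is a $\lambda>0$, depending only on $\kappa$ and $\mathcal E$, with the following property. For every positive $D\ge V(x^0)$, a schedule (3) determined by $(\mu,L,\rho,\mathcal E,D)$ gives*

$$
\Delta_K\le\frac{D^2}{2\mu\rho^2r^2}\,e^{-\lambda K}.
$$

*(iii) If $\kappa>3+2\sqrt2$, there are an ellipse $\mathcal E\subset\mathbb R^2$ and a $C^\infty$ function $f\in\mathcal F(\mu,L)$ on which (1) stalls.*

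**Remark 4.7.** Parts (i) and (ii) cover all ellipsoids and all $\ell_p$ and Schatten-$p$ norms with $1<p<\infty$. They also cover the norm $\|\varepsilon\|_{\rm nuc}+\eta|\varepsilon|$ on a single matrix, for any $\eta>0$. An arbitrarily small change of the nuclear norm therefore raises the threshold from about $1+2/\sqrt n$ to at least $3+2\sqrt2$. The price is that the perturbation need not have rank one, and $\lambda$ depends on $\eta$.

### 4.4 Arbitrary condition numbers

The counterexamples above rely on a Hessian that varies over distances of order $\rho R$. If this variation is small, no restriction on the norm or the condition number is needed.

**Theorem 4.8.** *For $M\ge0$ let $\rho_\star=2\mu r/(MR^2)$, with $\rho_\star=\infty$ when $M=0$.*

*(i) Suppose Assumption 4.1 holds and $\|\nabla^2f(x)-\nabla^2f(y)\|_{\rm op}\le M|x-y|$ for all $x,y$. Take any norm and any $0<\rho<\rho_\star$, and put*

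$$
\vartheta=1-\frac\rho{\rho_\star},\qquad\lambda=\frac{\vartheta^2r^2}{8\kappa^2R^2}.
$$

*For a constant stepsize $\gamma\le\vartheta/(4L)$,*

$$
|x^K-x^\star|^2\le\max\Big\{(1-\vartheta\mu\gamma)^K|x^0-x^\star|^2,\ \frac{2\gamma^2L^2\rho^2R^2}{\lambda}\Big\}.
$$

*For positive $D\ge|x^0-x^\star|$, the schedule (3) with $\alpha=\vartheta\mu$, $\bar\gamma=\vartheta/(4L)$ and $\theta_0=\sqrt{\lambda/8}\,D/(L\rho R)$ gives*

$$
|x^K-x^\star|^2\le e^{-\lambda K}D^2.
$$

*For diminishing stepsizes, $x^k\to x^\star$.*

*(ii) For every $\eta\in(0,1)$ there is a $c>0$ with the following property. If $\mathcal E$ is spherical with $r/R\le c$, and if $\mu,M>0$ and $\rho\ge(1+\eta)\rho_\star$, then (1) stalls on some $C^\infty$ function in $\mathcal F(\mu,(1+\eta)\mu)$ with $M$-Lipschitz Hessian.*

**Remark 4.9.** Taking $M=0$ extends the guarantee of Pethick et al. from isotropic quadratics to all strongly convex quadratics, for every norm and every radius. For $M>0$, the bound $\rho_\star$ depends on neither $L$ nor the initial point.

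## 5 Conclusion

We determined the exact range of condition numbers on which fixed-radius νSAM is guaranteed to converge, and the exact gradient floor outside that range. The obstruction disappears on quadratics and, below a critical radius, on functions with a Lipschitz Hessian. For strictly convex balls it cannot occur unless $\kappa>3+2\sqrt2$. The exact rate at $\kappa=\kappa_\star$, the thresholds of individual $\ell_p$ norms with $1<p<\infty$ and $p\ne2$, and the effect of inexact power iterations remain open.

# Appendix

## A Proofs for Section 3 (Algorithmic setup)

**Proof of Lemma 3.1.** Let $u_i,v_i$ range over unit vectors. In the order of Table 1, the balls are the convex hulls of:

- the tuples $(u_iv_i^\top)_i$;
- the tuples $(c_iu_iv_i^\top)_i$ with $\sum_ic_i^2=1$;
- the tuples of matrices whose singular values all equal $1$;
- the signed coordinate vectors;
- the sign vectors.

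For the matrix norms this follows from the singular value decomposition. In each case all listed points have the stated length $R$, and they include all extreme points.

The corresponding dual norms are $\sum_i\|g_i\|_{\rm op}$, $(\sum_i\|g_i\|_{\rm op}^2)^{1/2}$, $\sum_i\|g_i\|_{\rm nuc}$, $\|g\|_\infty$ and $\|g\|_1$. The first two are at least $|g|/\sqrt n$, with equality when $g$ is supported on one layer with $n_i=n$ and has equal singular values. The third is at least $|g|$, with equality for a single rank-one layer. The last two have minima $1/\sqrt d$ and $1$ on the unit sphere. ∎

**Proof of Lemma 3.2.** Write the right-hand side of (4) as $\phi(a_k)$. The function $\phi$ is convex, so $a_k\le A$ implies $a_{k+1}^2\le\max\{\phi(0),\phi(A)\}$. Note also that $\lambda\le\frac14$.

(i) Let $A_k^2$ be the claimed bound, so that $A_k\ge\gamma G^2/(2\sigma)$. Then $\phi(A_k)\le(1-\alpha\gamma)A_k^2\le A_{k+1}^2$, and $\phi(0)=\gamma^2G^2\le A_{k+1}^2$. The claim follows by induction.

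(ii) Put $A_k=G\theta_k/\sqrt\lambda$. Then $\theta_k=\sigma A_k/G^2$ and $A_{k+1}^2=(1-\alpha\gamma_k-\lambda)A_k^2$. Since $G^2\gamma_k\le\sigma A_k$,

$$
\phi(A_k)\le\big(1-\tfrac32\alpha\gamma_k\big)A_k^2-\sigma\gamma_kA_k.
$$

If $\gamma_k=\bar\gamma$, then $\alpha\gamma_k/2\ge\lambda$. If $\gamma_k=\theta_k$, then $\sigma\gamma_kA_k=\lambda A_k^2$. In both cases $\phi(A_k)\le A_{k+1}^2$. Also $\phi(0)\le\lambda A_k^2\le A_{k+1}^2$, because $2\lambda+\alpha\gamma_k\le1$. By induction, $a_k^2\le A_k^2\le e^{-\lambda k}A_0^2$.

The sequence $\theta_k$ decreases, and $\theta_{k+1}^2\le e^{-\alpha\bar\gamma}\theta_k^2$ while $\theta_k>\bar\gamma$. Hence $\gamma_k=\theta_k$ for $k\ge k_0$. For such $k$, the inequality $(1-s)^{-1/2}\ge1+s/2$ gives

$$
\theta_{k+1}^{-1}\ge(1+\lambda/2)\theta_k^{-1}+\alpha/2.
$$

Since $\theta_{k_0}^{-1}\ge\alpha/2$, iterating and applying the AM–GM inequality yields

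$$
\theta_{k_0+j}^{-1}\ge\frac\alpha2\sum_{i=0}^j(1+\lambda/2)^i\ge\frac\alpha2(j+1)(1+\lambda/2)^{j/2}.
$$

Substitute this into $A_k^2=G^2\theta_k^2/\lambda$. ∎

## B Proofs for Section 4 (Convergence analysis)

When treating one step we drop the index $k$ and mark the next iterate by a superscript $+$. We write

$$
g=\nabla f(x),\qquad q=\nabla f(x+\rho\varepsilon),\qquad m=\frac{L+\mu}2,\qquad\ell=\frac{L-\mu}2.
$$

Thus $x^+=x-\gamma q$, $|q-g|\le L\rho R$ and $\delta=\rho(\ell R-mr)$.

Every $f\in\mathcal F(\mu,L)$ satisfies

$$
|\nabla f(y)-\nabla f(x)-m(y-x)|\le\ell|y-x|\quad\text{for all }x,y.\tag{5}
$$

After squaring, this is Theorem 2.1.12 of Nesterov (2004). We also use the standard inequalities

$$
\frac\mu2|x-x^\star|^2\le\Delta\le\frac{|g|^2}{2\mu},\qquad\langle g,x-x^\star\rangle\ge\max\Big\{\mu|x-x^\star|^2,\frac{|g|^2}L\Big\}.
$$

Finally, for real sequences with $s_k\in[0,1]$ and $\sum_ks_k=\infty$,

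$$
b_{k+1}\le(1-s_k)b_k+s_ke_k\quad\Longrightarrow\quad\limsup_kb_k\le\limsup_ke_k.\tag{6}
$$

Indeed, if $e_k\le E$ for $k\ge k_1$, then $b_k-E\le(b_{k_1}-E)\prod_{i=k_1}^{k-1}(1-s_i)\to0$. In statements about diminishing stepsizes we may discard finitely many steps, so we may assume that all $\gamma_k$ are small.

### B.1 Proof of Theorem 4.2

By (5) and $\langle g,\varepsilon\rangle=h(g)\ge r|g|$,

$$
\langle g,q-g\rangle\ge m\rho\,h(g)-\ell\rho R|g|\ge-\delta|g|.
$$

Expand the smoothness inequality $\Delta^+\le\Delta-\gamma\langle g,q\rangle+\frac L2\gamma^2|q|^2$ using $q=g+(q-g)$. For $\gamma\le1/L$ this gives

$$
\Delta^+\le\Delta-\gamma\big(1-\tfrac{\gamma L}2\big)|g|^2+\gamma(1-\gamma L)\delta|g|+\tfrac12\gamma^2L^3\rho^2R^2.\tag{7}
$$

**Parts (i) and (ii).** Here $\delta<0$ and $\gamma\le1/(2L)$. Since $|g|\ge\sqrt{2\mu\Delta}$, inequality (7) implies (4) with

$$
a_k=\sqrt{\Delta_k},\quad\alpha=\mu,\quad\bar\gamma=\frac1{2L},\quad\sigma=|\delta|\sqrt{\mu/8},\quad G^2=\tfrac12L^3\rho^2R^2.
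$$

The ratio $\sigma^2/G^2$ is the stated $\lambda$. From $|\delta|\le\rho mr\le L\rho R$ we get $\lambda\le1/(4\kappa)=\alpha\bar\gamma/2$. Both parts now follow from Lemma 3.2.

**Part (iii).** Let $\gamma'=\gamma(1-\gamma L/2)\in[\gamma/2,\gamma]$. In (7), use

$$
\gamma(1-\gamma L)\delta|g|\le\gamma'\delta_+|g|\le\tfrac{\gamma'}2\big(\delta_+^2+|g|^2\big).
$$

With $E_\gamma=\delta_+^2+2\gamma L^3\rho^2R^2$ we obtain

$$
\Delta^+\le\Delta-\frac{\gamma'}2\big(|g|^2-E_\gamma\big)\le(1-\mu\gamma')\Delta+\mu\gamma'\frac{E_\gamma}{2\mu}.\tag{8}
$$

Iterating proves the bound for constant stepsizes. For diminishing stepsizes, (6) gives $\limsup_k\Delta_k\le\delta_+^2/(2\mu)$. If $\liminf_k|\nabla f(x^k)|>\delta_+$, the first inequality in (8) would force $\Delta_k\to-\infty$, which is impossible. ∎

### B.2 Proof of Theorem 4.4

Fix a unit vector $u$ with $h(u)=r$. Decompose $x=tu+z$ and $\varepsilon=\varepsilon_tu+\varepsilon_z$ with $z,\varepsilon_z\perp u$, and write $\partial_tf=\langle u,\nabla f\rangle$. Call $f$ *axial* if it depends only on $t$ and $|z|$.

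**Lemma B.1.** *Let $f\in\mathcal F(\mu,L)$ be axial and let $0\le\gamma\le1/L$. A step of (1) satisfies $|\varepsilon_t|\le r$, $\langle z,\varepsilon_z\rangle\ge0$ and*

$$
z^+=z-\gamma\tilde c\,(z+\rho\varepsilon_z)\quad\text{for some }\tilde c\in[\mu,L].
$$

*Consequently $|z^+|\le\max\{|z|,\rho R\}$, and $z^k\to0$ for diminishing stepsizes.*

*Proof.* By symmetry, $\nabla f(x)=\partial_tf(x)u+c(x)z$ for a scalar $c(x)$. Since $\langle\nabla f(x)-\nabla f(tu),z\rangle=c(x)|z|^2$, we may take $c(x)\in[\mu,L]$. Applying this at $x+\rho\varepsilon$ gives the formula for $z^+$.

Next, $|\varepsilon_t|\le h(\pm u)=r$. Because $\pm ru\in\mathcal E$ and $\varepsilon$ is a maximizer,

$$
\partial_tf(x)\,\varepsilon_t+c(x)\langle z,\varepsilon_z\rangle\ge r|\partial_tf(x)|.
$$

Hence $\langle z,\varepsilon_z\rangle\ge0$.

The point $z^+=(1-\gamma\tilde c)z-\gamma\tilde c\rho\varepsilon_z$ is a convex combination of $z$ and $-\rho\varepsilon_z$, which bounds $|z^+|$. The cross term in its squared length is nonpositive, so

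$$
|z^+|^2\le(1-\gamma\mu)|z|^2+\gamma^2L^2\rho^2R^2.
$$

Now apply (6). ∎

**The function.** Define $\beta\in(0,\pi/4)$ by $\cos2\beta=r/R$, and put $w=\sqrt{R^2-r^2}$. Consider the convex cone and its polar,

$$
\mathcal C=\{|z|\cos\beta\le t\sin\beta\},\qquad\mathcal C^\circ=\{|z|\sin\beta\le-t\cos\beta\}.
$$

Let

$$
f(x)=\frac\mu2|x|^2+\frac{L-\mu}2\operatorname{dist}(x,\mathcal C)^2+\delta t.
$$

The function $\frac12\operatorname{dist}(\cdot,\mathcal C)^2$ is convex. Its gradient is the projection $\Pi$ onto $\mathcal C^\circ$, which is $1$-Lipschitz. So $f$ is axial, $f\in\mathcal F(\mu,L)$, and

$$
\nabla f(x)=\mu x+2\ell\,\Pi(x)+\delta u.
$$

Since $\delta\ge0$, the minimizer is $x^\star=-\delta u/L\in\mathcal C^\circ$, and $f^\star=-\delta^2/(2L)$.

**The axial coordinate.** Put $e(x)=|z|\cos\beta-t\sin\beta$. We claim that $\langle u,\Pi(x)\rangle\le-e(x)\sin\beta$ everywhere.

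- On $\mathcal C$, we have $\Pi(x)=0$ and $e(x)\le0$.
- On $\mathcal C^\circ$, we have $\Pi(x)=x$ and $t+e(x)\sin\beta=\cos\beta\,(t\cos\beta+|z|\sin\beta)\le0$.
- Elsewhere, $\Pi(x)=e(x)\big(-u\sin\beta+\frac z{|z|}\cos\beta\big)$, and equality holds.

Set

$$
a=\mu+2\ell\sin^2\beta=m-\frac{\ell r}R\in[\mu,L],\qquad b=\ell\sin2\beta=\frac{\ell w}R>0.
$$

Then $\rho(bw-ar)=\rho(\ell R-mr)=\delta$. The claim therefore gives

$$
\partial_tf(x)\le at-b|z|+\delta=a(t-\rho r)-b(|z|-\rho w)\quad\text{for all }x.\tag{9}
$$

Consider a step of (1), and put $\tilde z=z+\rho\varepsilon_z$. Since $\varepsilon$ is extreme and $\mathcal E$ is spherical, $|\varepsilon_z|^2=R^2-\varepsilon_t^2\ge w^2$. By Lemma B.1,

$$
|\tilde z|^2-\rho^2w^2\ge|z|^2+2\rho\langle z,\varepsilon_z\rangle\ge\langle z,\tilde z\rangle\ge0.\tag{10}
$$

Apply (9) at $x+\rho\varepsilon$ and use $\varepsilon_t\le r$. This yields

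$$
t^+\ge(1-\gamma a)t+\gamma b(|\tilde z|-\rho w)\ge(1-\gamma a)t.\tag{11}
$$

**Part (i).** By (11), $\liminf_kt^k\ge0$, and by Lemma B.1, $z^k\to0$. So the distance from $x^k$ to the ray $\{tu:t\ge0\}$ tends to zero. On this ray $|\nabla f|=\mu t+\delta\ge\delta$. Since $\nabla f$ is Lipschitz, $\liminf_k|\nabla f(x^k)|\ge\delta$. Theorem 4.2(iii) gives the reverse inequality.

**Part (ii).** By (11), the half-space $\{t\ge0\}$ is invariant. On it $f\ge0$, so $\Delta_k\ge\delta^2/(2L)$.

**Part (iii).** Now $\delta=0$ and $x^\star=0$. Take $t^0>0$ and $|z^0|<\rho R$. Then $t\ge0$, $|z|\le\rho R$ and $|\tilde z|\le2\rho R$ at every step. By (10), $\langle z,\tilde z\rangle\le3\rho R(|\tilde z|-\rho w)$. Expanding $z^+=z-\gamma\tilde c\tilde z$ gives

$$
|z^+|^2\ge|z|^2-6L\rho R\,\gamma(|\tilde z|-\rho w)+\gamma^2\mu^2\rho^2w^2.
$$

Let $p=b/(6L\rho R)$ and $W=t+p|z|^2$. Add $p$ times the last inequality to the first inequality in (11). The terms in $|\tilde z|-\rho w$ cancel, and we obtain

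$$
W^+\ge(1-\gamma L)W+c_1\gamma^2,\qquad c_1=p\mu^2\rho^2w^2>0.
$$

The right-hand side is nondecreasing in $W$. Minimizing over $\gamma$ shows that $W\ge v$ implies $W^+\ge v-c_2v^2$, where $c_2=L^2/(4c_1)$.

Put $v_k=1/(2c_2(k+k_1))$, with $k_1\ge1$ so large that $v_0\le W_0$. Then $v_k-c_2v_k^2\ge v_{k+1}$, so $W_k\ge v_k$ for all $k$. Finally $W\le(1+p\rho R)|x|\le2|x|$, and hence $\Delta_k\ge\mu v_k^2/8$. ∎

### B.3 Proof of Theorem 4.6(i) and (ii)

Put $c_0=m^2-2\ell^2=(6\mu L-L^2-\mu^2)/4$. It is nonnegative exactly when $\kappa\le3+2\sqrt2$, and positive exactly when this inequality is strict. Put $Q=|g|+L\rho R$, so that $|q|\le Q$ and $|g^+-g|\le\gamma LQ$. We will use

$$
\rho r\sqrt{2\mu\Delta}\le V\le\frac{|g|^2}{2\mu}+\rho R|g|\le\frac{Q^2-L^2\rho^2R^2}{2\mu}.\tag{12}
$$

By strict convexity, each $g\ne0$ has a unique maximizer $\varepsilon(g)$. The map $g\mapsto\varepsilon(g)$ is invariant under positive scaling. It is continuous, by uniqueness and the compactness of $\mathcal E$. Uniform continuity on $\{\frac12\le|g|\le\frac32\}$ gives, for each $\omega>0$, a number $\tau(\omega)\in(0,\frac12]$ such that

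$$
g\ne0,\quad|g'-g|\le\tau(\omega)|g|\quad\Longrightarrow\quad|\varepsilon(g')-\varepsilon(g)|\le\omega R.
$$

**A descent inequality for $V$.** Suppose $c_0\ge0$, $g\ne0$ and $\gamma LQ\le\tau(\omega)|g|$. Using $h(g)\ge\langle\varepsilon(g^+),g\rangle$, then the definition of $\tau$, and then (5), we get

$$
h(g^+)-h(g)\le\langle\varepsilon(g^+),g^+-g\rangle\le-\gamma m\langle\varepsilon,q\rangle+\gamma\ell|\varepsilon||q|+\omega R\gamma LQ.
$$

Set $p=g+m\rho\varepsilon$ and $e=\ell\rho|\varepsilon|$. Multiply the last inequality by $\rho$, add the smoothness inequality for $f$, and use $L\rho R\le Q$:

$$
V^+\le V-\gamma\big(\langle p,q\rangle-e|q|\big)+\gamma Q^2\big(\tfrac{\gamma L}2+\omega\big).
$$

A second application of (5) gives $|q-p|\le e$. Therefore

$$
2\langle p,q\rangle-2e|q|\ge|p|^2+|q|^2-e^2-2e|q|\ge|p|^2-2e^2.
$$

Since $\langle g,\varepsilon\rangle\ge r|g|$, we have $|p|^2\ge|g|^2+m^2\rho^2|\varepsilon|^2$ and $|\varepsilon|\ge r$. We conclude that

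$$
V^+\le V-\frac\gamma2\big(|g|^2+c_0\rho^2r^2\big)+\gamma Q^2\big(\tfrac{\gamma L}2+\omega\big).\tag{13}
$$

**Part (i).** Fix $\eta>0$. By (12), $|g|$ is bounded away from zero on $\{V\ge\eta\}$. So there is an $s>0$ with $|g|\ge sQ$ on that set. Take $\omega=s^2/8$. For large $k$ we have $\gamma_kL\le\min\{2\omega,s\tau(\omega)\}$, and (13) gives

$$
V_k\ge\eta\quad\Longrightarrow\quad V_{k+1}\le V_k-\tfrac14\gamma_ks^2L^2\rho^2R^2.
$$

Since $\sum_k\gamma_k=\infty$, we have $V_k<\eta$ infinitely often. The set $\{V<\eta\}$ is bounded, $V$ is continuous and $\gamma_k\to0$. So for large $k$, $V_k<\eta$ implies $V_{k+1}\le2\eta$. Together these facts give $\limsup_kV_k\le2\eta$. As $\eta$ was arbitrary, $x^k\to x^\star$.

**Part (ii).** Now $c_0>0$. Set

$$
\omega=\frac{c_0r^2}{16L^2R^2}\le\frac1{16},\quad\tau=\tau(\omega),\quad\bar\gamma=\frac{\min\{2\omega,\tau/2\}}L,\quad\alpha=4\omega\mu,\quad\sigma=\omega L^2\rho^2R^2.
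$$

Then $\alpha\bar\gamma\le\frac12$. Let $0\le\gamma\le\bar\gamma$, and write $\Phi=(1-\frac32\alpha\gamma)V^2-2\sigma\gamma V$.

*Case I: $\gamma LQ<\tau|g|$.* We have

$$
\tfrac12\big(|g|^2+c_0\rho^2r^2\big)\ge8\omega\big(|g|^2+L^2\rho^2R^2\big)\ge4\omega Q^2.
$$

So (13) and (12) give

$$
0\le V^+\le V-2\omega\gamma Q^2\le(1-\alpha\gamma)V-2\sigma\gamma.
$$

Squaring and using $\alpha\gamma\le\frac12$ yields $(V^+)^2\le\Phi+4\sigma^2\gamma^2$.

*Case II: $\tau|g|\le\gamma LQ$.* Since $\gamma L\le\tau/2$, we get $|g|\le2\gamma L^2\rho R/\tau\le L\rho R$. Hence

$$
|g^+|\le|g|+\gamma LQ\le4\gamma L^2\rho R/\tau\le2L\rho R.
$$

By (12), $V^+\le2\kappa\rho R|g^+|\le B\gamma$, where $B=8\kappa L^2\rho^2R^2/\tau$. Also $\Phi\ge V^2/4-2\sigma\gamma V\ge-4\sigma^2\gamma^2$. Thus $(V^+)^2\le\Phi+(B^2+4\sigma^2)\gamma^2$.

In both cases (4) holds with $a_k=V_k$ and

$$
G^2=\max\{B^2+4\sigma^2,\ 2\sigma^2/(\alpha\bar\gamma)\}.
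$$

The number $\lambda=\sigma^2/G^2$ is at most $\alpha\bar\gamma/2$ and depends only on $\kappa$ and $\mathcal E$. Lemma 3.2(ii) gives $V_K^2\le e^{-\lambda K}D^2$. The first inequality in (12) completes the proof. ∎

### B.4 Proof of Theorem 4.6(iii)

We use a standard logarithmic cutoff. Here and below, $\|\cdot\|$ denotes the Euclidean operator norm of a linear or multilinear map.

**Lemma B.2.** *For every $\eta>0$ there are $T>1$, independent of the dimension, and a radial $C^\infty$ function $\chi:\mathcal X\to[0,1]$ such that $\chi=1$ for $|x|\le1$, $\chi=0$ for $|x|\ge T$, and $\|D^j\chi(x)\|\le\eta|x|^{-j}$ for $j=1,2,3$. The same derivative bounds hold for $\chi(\cdot/s)$, for every $s>0$.*

*Proof.* Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $\chi(x)=\psi(\log|x|/\log T)$ and $\chi(0)=1$. For $j\le3$, the $j$-th derivative of $\log|x|$ has norm at most an absolute constant times $|x|^{-j}$. For $\log T\ge1$, the chain rule gives $\|D^j\chi(x)\|\le C_\psi|x|^{-j}/\log T$. Take $T$ large. The bounds are invariant under scaling. ∎

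**The ellipse.** Since $\kappa>3+2\sqrt2$, we have $\ell^2>m^2/2$. Choose $b>m/2$ with $m^2/4+b^2<\ell^2$, and define

$$
H=\begin{pmatrix}m/2&b\\b&3m/2\end{pmatrix},\qquad A=\begin{pmatrix}m/2&-b\\-b&3m/2\end{pmatrix},\qquad P=\begin{pmatrix}1&0\\0&p\end{pmatrix}.
$$

Both $H$ and $A$ have eigenvalues $m\pm\sqrt{m^2/4+b^2}$, which lie in $(\mu,L)$. Fix $p>0$ so small that $Z=APH$ satisfies

$$
\operatorname{tr}Z=(m^2/4-b^2)+p(9m^2/4-b^2)<0.
$$

Since $\det Z>0$, both eigenvalues of $Z$ have negative real part. Hence $S=\int_0^\infty e^{tZ^\top}e^{tZ}\,dt$ is positive definite and satisfies $SZ+Z^\top S=-I$.

Let $\mathcal E=\{\varepsilon:\langle\varepsilon,P^{-1}\varepsilon\rangle\le1\}$. For $g\ne0$ the maximizer is $\varepsilon(g)=Pg/h(g)$.

**The function.** Take $\chi$ and $T$ from Lemma B.2, choose $s>0$ with $sT<\rho r/2$, and write $\chi_s=\chi(\cdot/s)$. Let

$$
f(x)=\tfrac12\langle x,Ax\rangle+\tfrac12\chi_s(x)\langle x,(H-A)x\rangle.
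$$

Its Hessian differs from $\chi_sH+(1-\chi_s)A$ by at most $3\eta\|H-A\|$. For small $\eta$ we therefore have $f\in\mathcal F(\mu,L)$, with $x^\star=0$.

**The minimizer repels.** Let $0<|x|<s$. Then $g=Hx$ and $|x+\rho\varepsilon|\ge\rho r-s>sT$. Hence

$$
q=Ax+\frac{\rho Zx}{h(Hx)}.
$$

For $W(x)=\langle x,Sx\rangle$, it follows that

$$
W^+\ge W-2\gamma\langle Sx,q\rangle=W+\gamma\Big(\frac{\rho|x|^2}{h(Hx)}-2\langle Sx,Ax\rangle\Big)\ge W+\gamma\Big(\frac{\rho|x|}{LR}-2L\|S\||x|^2\Big).
$$

So there are constants $\bar W,c>0$ such that

$$
W\le\bar W\quad\Longrightarrow\quad W^+\ge W+c\gamma\sqrt W.\tag{14}
$$

Now take diminishing stepsizes. The iterates are not eventually zero, since at $x=0$ an extreme oracle gives $q=\rho A\varepsilon\ne0$. Whenever $0<W_k\le\bar W$, (14) and $\sum_k\gamma_k=\infty$ force $W$ to exceed $\bar W$ later. Thus $W_k>\bar W$ infinitely often.

The iterates are bounded by Theorem 4.2(iii), so $W_{k+1}-W_k\to0$. By (14), $W$ cannot decrease while it is at most $\bar W$. Hence $\liminf_kW_k\ge\bar W$, and (1) stalls. ∎

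### B.5 Proof of Theorem 4.8

**Part (i).** Put $v=x-x^\star$ and $a=|v|$. Define the symmetric operators

$$
A=\int_0^1\nabla^2f(x+s\rho\varepsilon)\,ds,\qquad H=\int_0^1\nabla^2f(x-sv)\,ds.
$$

Then $q-g=\rho A\varepsilon$, $g=Hv$ and $\|A-H\|\le\frac M2(a+\rho R)$. By symmetry,

$$
\begin{aligned}
\langle q,v\rangle&=\langle g,v\rangle+\rho\langle\varepsilon,g\rangle+\rho\langle\varepsilon,(A-H)v\rangle\\
&\ge\langle g,v\rangle+\mu\rho ra-\frac{M\rho R}2a^2-\frac{M\rho^2R^2}2a.
\end{aligned}
$$

By the definition of $\vartheta$, we have $M\rho R^2/2=(1-\vartheta)\mu r$, and so $M\rho R/2\le(1-\vartheta)\mu$. Since $\mu a^2\le\langle g,v\rangle$, we obtain

$$
\langle q,v\rangle\ge\vartheta\big(\langle g,v\rangle+\mu\rho ra\big).
$$

Also $|q|^2\le2|g|^2+2L^2\rho^2R^2\le2L\langle g,v\rangle+2L^2\rho^2R^2$. Therefore

$$
(a^+)^2\le a^2-2\gamma(\vartheta-\gamma L)\langle g,v\rangle-2\gamma\vartheta\mu\rho ra+2\gamma^2L^2\rho^2R^2.
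$$

For $\gamma\le\bar\gamma=\vartheta/(4L)$, this implies (4) with $\alpha=\vartheta\mu$, $\sigma=\vartheta\mu\rho r$ and $G^2=8L^2\rho^2R^2$. The ratio $\sigma^2/G^2$ is the stated $\lambda$, and $\lambda\le\vartheta^2/(8\kappa)=\alpha\bar\gamma/2$. Lemma 3.2 gives both rates. Convergence for diminishing stepsizes follows from (4) and (6).

**Part (ii).** Decreasing $M$ if necessary, we may assume $\rho=(1+\eta)\rho_\star$, that is,

$$
M\rho R^2=2(1+\eta)\mu r.\tag{15}
$$

Use the decomposition $x=tu+z$ from Section B.2, and let $\Psi(x)=(t^3-3t|z|^2)/6$. Its Hessian

$$
\nabla^2\Psi(x)=\begin{pmatrix}t&-z^\top\\-z&-tI\end{pmatrix}
$$

is linear in $x$ and has norm $|x|$. Hence $\|D^j\Psi(x)\|\le|x|^{3-j}$ for $j=0,1,2,3$.

Apply Lemma B.2 with parameter $\eta/21$, and put $\varphi(x)=\Psi(x)\chi(x/(2\rho R))$ and $b=1+\eta/3$. The product rule gives $\|D^3\varphi\|\le b$ and $\|D^2\varphi\|\le2b\rho RT$. Define

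$$
f(x)=\frac{b\mu}2|x|^2+\frac Mb\varphi(x).
$$

This function is axial and $C^\infty$, and its Hessian is $M$-Lipschitz. By (15) and $r/R\le c$,

$$
\|\nabla^2f-b\mu I\|\le2M\rho RT\le8T\mu c.
$$

Since $b^2<1+\eta$, we can choose $c>0$, depending only on $\eta$, so that $8Tc\le\eta/3$ and $b^2<(1+\eta)(1-2c^2)$. Then $f\in\mathcal F(\mu,L)$ with $L=(1+\eta)\mu$, and $x^\star=0$.

Every extreme point $\varepsilon$ has $|\varepsilon|=R$ and $|\varepsilon_t|\le r$, and the cutoff equals $1$ near $\rho\varepsilon$. By (15),

$$
\partial_tf(\rho\varepsilon)=b\mu\rho\varepsilon_t+\frac{M\rho^2}{2b}(2\varepsilon_t^2-R^2)\le\mu\rho r\Big(b-\frac{(1+\eta)(1-2c^2)}b\Big)=:-2\zeta<0.
$$

At step $k$, strong convexity and smoothness along $u$ give

$$
\partial_tf(t^ku+\rho\varepsilon^k)=\partial_tf(\rho\varepsilon^k)+m_kt^k\quad\text{for some }m_k\in[\mu,L].
$$

Adding $z^k$ to the argument changes $\partial_tf$ by at most $L|z^k|$. By Lemma B.1, this is at most $\zeta$ for large $k$. For such $k$,

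$$
t^{k+1}\ge(1-\gamma_km_k)t^k+\gamma_k\zeta\ge(1-\gamma_km_k)t^k+\gamma_km_k\frac\zeta L.
$$

Applying (6) to $-t^k$ gives $\liminf_kt^k\ge\zeta/L>0$. Hence (1) stalls on $f$. ∎
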